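# Distribution Recovery with Rate Constraints: Minimax Rates for Jump Trajectories from Jittered Charts

Claude

*Autonomous unpublished manuscript*

## Abstract

A ten-minute hypotensive episode can begin and end between two entries of an hourly chart. Projected SFBD aims to recover the distribution of such events without clean trajectories, but its recovery guarantee assumes identifiability and gives no rate for the clean law. We prove recovery under a constraint on dynamics: the trajectory is a function of a hidden, time-homogeneous Markov jump process with jump rate at most $\Lambda$ and an arbitrary state space. Readings are exact. The schedule depends only on earlier chart entries, and its gap density is bounded below on some interval, which may be far from zero. For finitely many observable values and $N$ charts of $m$ readings spread over $D$ channels, the minimax total-variation error for the continuous-time law on a fixed window is $(N^{-1/2}+1/\lfloor m/D\rfloor!)^{1+o(1)}$. An exact projected SFBD iteration attains this rate without knowing the schedule's density. For one channel with at least three values and $m\ge\log N$, we also determine the cost of a minimum gap $\Delta$: the best schedule has risk $N^{-1/2+(\Lambda\Delta+o(1))/\log\log N}$. In this minimax sense, $N$ charts are worth $N^{1-(2\Lambda\Delta+o(1))/\log\log N}$ complete trajectories.

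## 1 Introduction

Clinical questions often concern a finer time scale than clinical records. Whether hypotension occurred, how deep it was and how often it returned all depend on what happened between measurements. Anonymous (2027) estimates these quantities with Projected SFBD, which replaces the clean reference samples of SFBD-OMNI (Lu et al., 2026) by domain constraints. That paper proves that the fitted distribution of *records* converges. The distribution of *trajectories* converges provided the constraints leave only one explanation of the records.

This leaves open the question that motivates the method. Which domain knowledge can take the place of clean trajectories, and how many records does the substitution cost? The difficult case is a chart whose entries are never close together. Such a chart never shows a short episode together with the moments just before and after it, however many patients are pooled.

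In this work we answer the question for one kind of domain knowledge, a bound $\Lambda$ on the jump rate of a hidden time-homogeneous Markov state. We need no bound on the number of hidden states, and no rank, mixing, reversibility or stationarity condition. We assume exact readings and a schedule that reacts only to earlier entries. Our upper bounds also need jitter, meaning a gap density bounded below on some interval.

- **Stability (Theorem 1).** On any value space, the distance between trajectory laws on a fixed window is controlled by the distance between chart laws raised to any power below one. The remainder is factorially small in the chart length.
- **Optimal recovery (Theorem 2).** For finitely many observable values, we determine the minimax exponent jointly in the number and the length of the charts. An exact projected SFBD iteration attains it from a uniform start. With enough readings per chart, the exponent equals that of clean data.
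- **The cost of a minimum gap (Theorem 3).** For one channel with finitely many values, at least three, every schedule with gaps at least $\Delta$ loses a factor of at least $N^{(\Lambda\Delta-o(1))/\log\log N}$ over the parametric rate. Known heavy-tailed schedules with $\log N$ readings match this bound, including the constant $\Lambda\Delta$.

## 2 Related Work

AmbientGAN (Bora et al., 2018), Ambient Diffusion (Daras et al., 2023) and the SFBD methods (Lu et al., 2025; 2026) learn a clean distribution from corrupted samples. Lu et al. stress that an identifiable distribution can still be too costly to estimate, and they use clean samples to reduce that cost. Anonymous (2027) and Arbiv et al. (2026) apply EM-type training to irregular time series. We take from Anonymous (2027) the problem and the idea of expressing domain knowledge through a Markov kernel that preserves the target.

Discretely observed Markov and latent Markov models are standard in biostatistics (Kalbfleisch & Lawless, 1985; Bladt & Sørensen, 2005; Titman & Sharples, 2010; Lange & Minin, 2013). These works use a fixed finite state space, and Luo & Stephens (2021) place a prior on its size. Nonparametric low-frequency rates are known for directly observed diffusions (Gobet et al., 2004; Nickl, 2024). It is classical that regular sampling aliases Markov chains (Speakman, 1967) and that random sampling can remove aliasing (Shapiro & Silverman, 1960; Kingman, 1963; Duffie & Glynn, 2004). Closest to our observation model is Aznagulov (2026), who studies the cost of testing irreversibility under a hard minimum gap, against finite hidden equilibrium models of any dimension. Our target is the whole path law, uniformly over hidden state spaces. We know of no earlier minimax rate for this target under jittered sampling with a minimum gap.

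The proofs use several existing ideas. Recovering one short gap from long ones is a problem of stable analytic extrapolation (Demanet & Townsend, 2019; Batenkov et al., 2019; Brown & Grabovsky, 2024). Linear inverses with complex-analytic lower bounds appear in population recovery (Moitra & Saks, 2013; Polyanskiy et al., 2017). We combine gaps by the truncation of Smolyak (1963), and we hide signals in parities, as in Mossel & Roch (2006). The additional difficulty here is that a path law involves unboundedly many short gaps at once, while the lower bound must control an entire adaptive chart.

## 3 Preliminaries

**Charts.** A trajectory is a function $f:[0,\infty)\to V=V_1\times\dots\times V_D$. Each channel space $V_c$ is standard Borel with at least two points. A chart has $m\ge D$ entries:
$$y=((s_i,c_i,v_i))_{i=1}^m,\qquad t_i=s_1+\dots+s_i,\qquad v_i=f_{c_i}(t_i).$$
We write $M=\lfloor m/D\rfloor$. A *schedule* draws the gap $s_i>0$ and the channel $c_i$ from a distribution that, given $f$ and the past, depends only on the earlier entries $y_{<i}$. It may, for example, measure sooner after a low reading. It has *minimum gap* $\Delta>0$ if every $s_i\ge\Delta$.

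The schedule defines an observation kernel $r(dy\mid f)$, and a trajectory law $p$ induces the chart law $T_rp$. When finitely many values are possible at each time, $T_rp$ has density
$$p\big(f_{c_i}(t_i)=v_i\text{ for all }i\big)\tag{1}$$
with respect to the product of the schedule kernels and counting measure on values. The schedule therefore cancels from likelihood ratios.

**Projected SFBD.** Let $u_y^k$ be the posterior given $y$ under the iterate $p^k$, and let $q$ be the distribution of observed charts. With exact posteriors and full replacement, the update of Anonymous (2027) is
$$p^{k+1}=R_\#\int u_y^k\,q(dy),\tag{2}$$
where $R$ is a Markov kernel that enforces the prior and preserves $p_{\rm data}$.

**Risk.** Fix $\tau>0$, and let $d_\tau(p,p')$ be the total-variation distance between the laws of $f|_{[0,\tau]}$. It bounds the error in the distribution of every summary on the window, including occurrence, nadir and episode count. For the class $\mathfrak P_\Lambda$ defined below, put
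$$\mathcal R_N(r)=\inf_{\hat p}\sup_{p\in\mathfrak P_\Lambda}\mathbb E\,d_\tau(\hat p,p).$$
The estimator sees $N$ independent charts. It may be randomized and may know the schedule.

## 4 Rate-Constrained SFBD

### 4.1 Recovery with a Rate Prior

A constraint on individual trajectories cannot resolve short events if it allows them to be switched on and off separately.

**Proposition 1.** *Suppose an admissible set $\mathcal G$ of real-valued trajectories contains $f_0$, $f_0-b_1$, $f_0-b_2$ and $f_0-b_1-b_2$. Suppose the nonzero dips $b_1,b_2$ have disjoint supports inside an interval shorter than $\Delta$. Then two mutually singular laws on $\mathcal G$ have the same chart law under every schedule with minimum gap $\Delta$.*

*Proof.* Take the uniform laws on $\{f_0,f_0-b_1-b_2\}$ and on $\{f_0-b_1,f_0-b_2\}$. They have the same one-time marginals, and all four paths agree outside the interval. At most one reading falls inside it, so the densities (1) agree. ∎

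If each dip is a hypotensive episode and $f_0$ has none, the two laws give occurrence probabilities $1/2$ and $1$. We therefore constrain how trajectories are generated.

**Definition 1 (Rate Prior).** *$\mathfrak P_\Lambda$ is the set of laws $p_\mu$ of*
$$f(t)=Z_{\xi(t)},\tag{3}$$
*where $Z=(Z_0,Z_1,\dots)$ has an arbitrary law $\mu$ on $V$-valued sequences, and the clock $\xi$ is an independent Poisson process of rate $\Lambda$.*

By uniformization (Jensen, 1953), this class contains every function of a time-homogeneous Markov jump process whose total jump rate is at most $\Lambda$. Conversely, (3) is such a function, with the remaining sequence as the hidden state. The class increases with $\Lambda$, so an upper bound on the rate suffices. It is closed under mixtures, so every patient may have different dynamics and a different initial state.

**Definition 2 (Jitter).** *A schedule is $(I,\rho)$-jittered if $(s_i,c_i)$ has a conditional density satisfying $g_i(s,c\mid y_{<i})\ge\rho>0$ for all $s\in I$, all channels and all histories. Here $I\subset(0,\infty)$ is a compact interval of positive length.*

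Gaps that are uniform between 55 and 65 minutes, with a randomly chosen channel, are an example. Some condition of this kind is needed. The walks on $\mathbb Z_4$ that step by $+1$ and by $-1$ at rate $\pi/\Delta$ have the same transition matrix at lag $\Delta$, so exactly regular charts cannot separate them.

### 4.2 Posterior Updates with Clock Projection

Represent a completion by the pair $(Z,\xi)$. Let $R$ keep $Z$ and redraw $\xi$ from the Poisson process. This kernel maps every law to one of the form (3) and fixes every law of that form, so it preserves the target. With this kernel and the empirical chart distribution, (2) is the EM update for $\mu$. Algorithm 1 runs it on a finite prefix of $Z$.

> **Algorithm 1: Rate-constrained SFBD** (finite $V$, $N\ge16$)
>
> **Inputs:** charts $y_1,\dots,y_N$, the rate bound $\Lambda$, and $\max I$.
>
> 1. Set $M_0=\min\{M,\lceil\log N/\log\log N\rceil\}$ and $\bar t=DM_0\max I$. Trim each chart to its entries with $i\le DM_0$ and $t_i\le\bar t$.
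> 2. Take the least $J\ge DM_0$ with $\Pr(\xi(\bar t)>J)\le N^{-2}$. Extend each word $z\in V^{J+1}$ to a sequence by repeating its last letter.
> 3. Compute $\operatorname{lik}(y\mid z)=\Pr(z_{\xi(t_i),c_i}=v_i\text{ for all retained }i)$.
> 4. Start from the uniform law $\mu^0$ on $V^{J+1}$. For $k=0,\dots,N-1$, set
> $$u_j^k(z)\propto\mu^k(z)\operatorname{lik}(y_j\mid z),\qquad\mu^{k+1}=\frac1N\sum_{j=1}^Nu_j^k.$$
> 5. Return $\hat p=p_{\mu^N}$.

### 4.3 From Charts to the Trajectory Law

The first theorem turns agreement on charts into agreement on trajectories. Its constant depends on neither the hidden state space nor the value space. The proof is in Section A.

**Theorem 1.** *For every $\theta\in(0,1)$ there is $C=C(\theta,\Lambda,I,\rho,D)$ such that, for every $(I,\rho)$-jittered schedule and all $p,p'\in\mathfrak P_\Lambda$,*
$$d_\tau(p,p')\le e^{C(1+\tau)}\operatorname{TV}(T_rp,T_rp')^{1-\theta}+\frac{(\Lambda\tau)^M}{M!}.\tag{4}$$
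*If the schedule is known, the mean of any $[0,1]$-valued summary of $f|_{[0,\tau]}$ is estimated by an explicit sample average with root-mean-square error at most $e^{C(1+\tau)}N^{-(1-\theta)/2}+(\Lambda\tau)^M/M!$.*

Suppose that iterates in $\mathfrak P_\Lambda$ satisfy the $O(1/K)$ observed-data KL bound of Anonymous (2027), for a target in the same class. Pinsker's inequality and (4) then give clean-law error $K^{-1/2+o(1)}$, up to the factorial term. The next theorem, proved in Section B, treats finite samples and shows that a factorial term is necessary.

**Theorem 2.** *Fix a finite $V$ and $\Lambda,\tau,I,\rho$. Uniformly over $(I,\rho)$-jittered schedules, as $\min(N,m)\to\infty$,*
$$\mathcal R_N(r)=\Big(\frac1{\sqrt N}+\frac1{M!}\Big)^{1+o(1)}.\tag{5}$$
*Algorithm 1 attains this rate in $N^{2+o(1)}$ arithmetic operations.*

**Remark 1.** By (5), $m=(D/2+o(1))\log N/\log\log N$ readings per chart suffice for error $N^{-1/2+o(1)}$, and a smaller leading constant does not. The recovered law is joint across channels, although no two channels are ever read at the same time.

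## 5 Comparison with Clean Anchors

The exponent in (5) does not depend on how far apart the readings are. The spacing appears at the next order, which we determine exactly in Section C.

**Theorem 3.** *Let $D=1$ and $3\le|V|<\infty$, and fix $\Lambda,\Delta,\tau>0$.*

*(a) Uniformly over all chart lengths and all schedules with minimum gap $\Delta$,*
$$\mathcal R_N(r)\ge N^{-\frac12+\frac{\Lambda\Delta-o(1)}{\log\log N}}.$$

*(b) Suppose $m\ge\log N$ and $g_i(s\mid y_{<i})\ge\rho s^{-A}$ for all $s\ge\Delta$ and all histories, with fixed $\rho,A>0$. Then*
$$\mathcal R_N(r)\le N^{-\frac12+\frac{\Lambda\Delta+o(1)}{\log\log N}}.$$

Independent Pareto gaps on $[\Delta,\infty)$ satisfy both hypotheses. To this order, no adaptive rule with the same minimum gap improves on them. The constant $\Lambda\Delta$ is the expected number of clock ticks in the shortest allowed gap. It depends on neither the window nor the alphabet.

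**Corollary 1.** *In the setting of Theorem 3, the minimax risk from $N$ complete trajectories on $[0,\infty)$ is $N^{-1/2+o(1/\log\log N)}$. Hence $N$ charts from a schedule satisfying both hypotheses have the same risk, to this order, as*
$$N^{1-\frac{2\Lambda\Delta+o(1)}{\log\log N}}$$
*complete trajectories.*

*Proof.* Constant trajectories with two possible values reduce the problem to estimating a Bernoulli mean, so the clean risk is at least $cN^{-1/2}$. Complete trajectories can be used to simulate Pareto charts with any minimum gap $\Delta'>0$. Apply Theorem 3(b) to these charts and let $\Delta'\downarrow0$. Equating exponents gives the second claim. ∎

## 6 Conclusion

For finite-valued trajectories and sufficiently long jittered charts, a bound on the hidden jump rate replaces clean anchors at a subpolynomial cost in sample size. Exact projected SFBD attains the optimal exponent. For one channel with at least three values, the remaining cost of a minimum gap is governed by $\Lambda\Delta$.

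These are asymptotic worst-case results. Our constants grow exponentially with the window, and the exponent correction in Theorem 3 decays very slowly, so the bounds do not certify accuracy at present cohort sizes. We do not treat diffusive trajectories, measurement noise, schedules that react to unrecorded states, or approximate neural posteriors. Theorem 3(b) uses a weighted estimator that knows the schedule, and we have not shown that Algorithm 1 attains its second-order constant.

## A Proof of Theorem 1

Throughout the appendices, time is rescaled so that $\Lambda=1$. We first reduce recovery to inverting a single gap, and then construct the inverse.

### A.1 Formal Setting

Let $\pi_\ell(s)=e^{-s}s^\ell/\ell!$ for $\ell\ge0$. For an integrable $W$ on $(0,\infty)^n$, define
$$\mathcal PW(\ell_1,\dots,\ell_n)=\int W(s)\prod_{i=1}^n\pi_{\ell_i}(s_i)\,ds.$$
Let $g_*\ge0$ satisfy $g_i(s,c\mid y_{<i})\ge g_*(s)$ for all $i$, $c$ and histories. Write $\|w\|_*$ for the least $B$ with $|w|\le Bg_*$, and $\delta_\kappa$ for the unit mass at $\kappa$.

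**Definition 3 (Inversion).** *A $(\theta,G)$-inversion consists of a $\sigma$-finite measure $\nu$ on $[0,\infty)$, jointly measurable functions $w_{\kappa,x}(s)$, and numbers $\lambda,\lambda'>0$ with $\theta=\lambda/(\lambda+\lambda')$. For $\kappa\in\{0,1\}$ they must satisfy*
$$\int\mathcal Pw_{\kappa,x}\,\nu(dx)=\delta_\kappa,\qquad\int e^{-\lambda x}\|w_{\kappa,x}\|_*\,\nu(dx)\le G,\qquad\int e^{\lambda'x}\|\mathcal Pw_{\kappa,x}\|_1\,\nu(dx)\le G.$$

The first condition says that a signed average of the available gaps advances the clock by exactly $\kappa$ ticks.

### A.2 From One Gap to a Whole Trajectory

**Lemma 1.** *Suppose a $(\theta,G)$-inversion exists. Let $\varepsilon\in(0,1]$, $0\le j<M$ and $n=D(j+1)$, and let $\Phi:V^{j+1}\to[0,1]$ be measurable. There is a function $U_\Phi$ of the first $n$ chart entries, vanishing unless $g_*(s_i)>0$ for all $i\le n$, such that for every $\mu$*
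$$|U_\Phi|\le G^n\varepsilon^{-\theta},\qquad\big|\mathbb E_{T_rp_\mu}U_\Phi-\mathbb E_\mu\Phi(Z_0,\dots,Z_j)\big|\le G^n\varepsilon^{1-\theta}.$$

*Proof.* Let $\bar c_1,\dots,\bar c_n$ cycle through $1,\dots,D$. Put $\kappa_i=1$ if $i>1$ and $\bar c_i=1$, and $\kappa_i=0$ otherwise. With $X=\log(1/\varepsilon)/(\lambda+\lambda')$, define
$$W(s)=\int_{x_1+\dots+x_n\le X}\prod_iw_{\kappa_i,x_i}(s_i)\,\nu^{\otimes n}(dx).$$
On the region of integration, $1\le e^{\lambda(X-\sum x_i)}$. On its complement, $1\le e^{\lambda'(\sum x_i-X)}$. Definition 3 therefore gives
$$|W(s)|\le G^n\varepsilon^{-\theta}\prod_ig_*(s_i),\qquad\|\mathcal PW-\delta_{(\kappa_1,\dots,\kappa_n)}\|_1\le G^n\varepsilon^{1-\theta}.\tag{6}$$

Group the readings into $j+1$ blocks of $D$ and set, with $0/0=0$,
$$U_\Phi=\Phi(v_1,\dots,v_n)\,W(s_1,\dots,s_n)\prod_{i=1}^n\frac{\mathbf 1\{c_i=\bar c_i\}}{g_i(s_i,c_i\mid y_{<i})}.$$
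The bound on $|U_\Phi|$ follows from (6). Given $f$, the product of the denominators is the joint density of the gaps and channels. Hence
$$\mathbb E[U_\Phi\mid f]=\int W(s)\,\Phi\big(f_{\bar c_1}(t_1),\dots,f_{\bar c_n}(t_n)\big)\,ds.$$
The times in this integral are deterministic, so the clock increments are independent Poisson variables. Thus $\mathbb EU_\Phi=\sum_\ell\mathcal PW(\ell)\Psi(\ell)$, where
$$\Psi(\ell)=\mathbb E_\mu\Phi(Z_{\ell_1,\bar c_1},\dots,Z_{\ell_1+\dots+\ell_n,\bar c_n})\in[0,1].$$
Since $\Psi(\kappa_1,\dots,\kappa_n)=\mathbb E_\mu\Phi(Z_0,\dots,Z_j)$, the bias bound also follows from (6). ∎

**Lemma 2.** *Suppose a $(\theta,G)$-inversion exists, and put $\Gamma(x)=xe^{\tau x}$.*

*(a) If $p,p'\in\mathfrak P_1$ and $\operatorname{TV}(T_rp,T_rp')\le\varepsilon\le1$, then $d_\tau(p,p')\le4\Gamma(G^D)\varepsilon^{1-\theta}+\tau^M/M!$.*

*(b) The mean of each $[0,1]$-valued summary is estimated by a sample average with root-mean-square error at most $2\Gamma(G^D)N^{-(1-\theta)/2}+\tau^M/M!$.*

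*(c) For finite $V$, $\mathcal R_N(r)\le2\Gamma(|V|G^D)N^{-(1-\theta)/2}+\tau^M/M!$.*

*Proof.* Let $\phi$ be a $[0,1]$-valued summary. Given $\xi(\tau)=j$, the tick times are ordered uniform variables independent of $Z$. Let $\Phi_j(z_0,\dots,z_j)$ be the average of $\phi$ over these times. Then
$$\mathbb E_{p_\mu}\phi=\sum_{j\ge0}\pi_j(\tau)\,\mathbb E_\mu\Phi_j(Z_0,\dots,Z_j).$$
The terms with $j\ge M$ sum to a number in $[0,\tau^M/M!]$.

Put $U=\sum_{j<M}\pi_j(\tau)U_{\Phi_j}$, and note that $\sum_j\pi_j(\tau)x^{j+1}\le\Gamma(x)$. By Lemma 1, $|U|\le\Gamma(G^D)\varepsilon^{-\theta}$, and $\mathbb EU$ is within $\Gamma(G^D)\varepsilon^{1-\theta}$ of the sum over $j<M$.

For (a), the two expectations of $U$ differ by at most $2\varepsilon\|U\|_\infty$. Add the two biases and the difference of the tails, and take the supremum over $\phi$. The case $\varepsilon=0$ follows by a limit. For (b), average $U$ over the charts with $\varepsilon=N^{-1/2}$.

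For (c), take $\varepsilon=N^{-1/2}$ and apply Lemma 1 to the indicator of each word in $V^{j+1}$. The sample averages estimate the law of $(Z_0,\dots,Z_j)$ with expected $\ell^1$ error at most $2(|V|G^D)^{j+1}\varepsilon^{1-\theta}$. A nearest probability vector in $\ell^1$ satisfies the same bound in total variation. To define $\hat p$, draw the clock on $[0,\tau]$. If it has $j<M$ ticks, draw the word from this vector, and otherwise use any fixed path. Averaging over $j$ gives (c). ∎

### A.3 Inversion on a Bounded Interval

**Lemma 3.** *If $g_*=\rho\mathbf 1_I$, then for every $\theta\in(0,1)$ there is a $(\theta,G)$-inversion with $G=G(\theta,I,\rho)<\infty$.*

*Proof.* The map $\pi(s)=(\pi_\ell(s))_{\ell\ge0}$ is entire with values in $\ell^1$. It satisfies $\pi_\ell'=\pi_{\ell-1}-\pi_\ell$, with $\pi_{-1}=0$. Hence $\|\pi^{(k)}(s)\|_1\le2^k$ for $s\ge0$, and $\delta_\kappa=\pi(0)+\kappa\pi'(0)$.

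Let $P_k$ be the orthonormal Legendre polynomials on $I$. By their three-term recurrence, they grow at most exponentially in $k$ on each compact subset of $\mathbb C$. Since $P_k$ is orthogonal to polynomials of lower degree, subtracting a Taylor polynomial of $\pi$ gives
$$\|\mathcal P(P_k\mathbf 1_I)\|_1\le|I|^{1/2}\frac{(2|I|)^k}{k!}.$$
The series $\sum_kP_k(s)\,\mathcal P(P_k\mathbf 1_I)$ thus converges locally uniformly on $\mathbb C$. It equals $\pi(s)$ on $I$ by completeness, and therefore everywhere.

Let $\nu$ be counting measure on the nonnegative integers, and put
$$w_{\kappa,k}=(P_k(0)+\kappa P_k'(0))\,P_k\mathbf 1_I.$$
Then $\sum_k\mathcal Pw_{\kappa,k}=\delta_\kappa$. For some $B=B(I,\rho)\ge1$ we have $\|w_{\kappa,k}\|_*\le B^{k+1}$ and $\|\mathcal Pw_{\kappa,k}\|_1\le B^{k+1}/k!$. Both weighted sums in Definition 3 are finite for $\lambda=\log(2B)$ and every $\lambda'>0$. Choose $\lambda'$ to obtain $\theta$. ∎

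*Proof of Theorem 1.* Combine Lemma 3 with Lemma 2(a) and (b). ∎

## B Proof of Theorem 2

The proof has four steps: optimization error, error in the chart law, error in the trajectory law, and lower bounds. The first two use the standard arguments of Csiszár & Tusnády (1984) and Wong & Shen (1995).

We have $\bar t=O(\log N/\log\log N)$ and $\Pr(\xi(\bar t)\ge j)\le(e\bar t/j)^j$. For each fixed $\alpha>0$, this bound is eventually below $N^{-2}$ at $j=\lceil\alpha\log N\rceil$. Hence $J=o(\log N)$, and the number of words is
$$S=|V|^{J+1}=N^{o(1)}.$$
Each likelihood takes $O(J^3)$ operations by forward recursion over the clock count, and each update takes $O(NS)$. This proves the operation count. Since $J\ge DM_0$, every trimmed chart has positive likelihood under some word.

**Step 1: Optimization error.** Put $q_\mu(y)=\sum_z\mu(z)\operatorname{lik}(y\mid z)$ and $\mathcal L(\mu)=N^{-1}\sum_j\log q_\mu(y_j)$. Let $\mu^\star$ maximize $\mathcal L$, with posteriors $u_j^\star$. The first-order conditions give $\mu^\star=N^{-1}\sum_ju_j^\star$. Joint convexity of KL yields
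$$D_{\rm KL}(\mu^\star\|\mu^{k+1})\le\frac1N\sum_jD_{\rm KL}(u_j^\star\|u_j^k)=D_{\rm KL}(\mu^\star\|\mu^k)-[\mathcal L(\mu^\star)-\mathcal L(\mu^k)].$$
EM never decreases $\mathcal L$, and $D_{\rm KL}(\mu^\star\|\mu^0)\le\log S$. Summing over $k<N$ gives
$$N[\mathcal L(\mu^\star)-\mathcal L(\mu^N)]\le\log S.\tag{7}$$

**Step 2: Error in the chart law.** Whether an entry is trimmed is decided before its value is read. So, as in (1), $q_\mu$ is the density of the trimmed chart with respect to a measure that does not depend on $\mu$.

Let $\mu^\circ$ be the true law of $(Z_0,\dots,Z_J)$, and put $q^\circ=q_{\mu^\circ}$. By the choice of $J$, the true law of a trimmed chart is within $N^{-2}$ of $q^\circ$ in total variation. At a cost of $1/N$ in probability, we may assume that the sample comes from $q^\circ$.

Round each coordinate of a probability vector up to a multiple of $1/(NS)$. This produces at most $(NS+1)^S$ vectors $\bar\mu$, each of mass at most $1+1/N$. Write $\operatorname{aff}(\bar\mu)=\int\sqrt{q_{\bar\mu}q^\circ}$. By Markov's inequality and a union bound, with probability at least $1-1/N$ all of them satisfy
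$$\prod_{j=1}^N\sqrt{\frac{q_{\bar\mu}(y_j)}{q^\circ(y_j)}}\le N(NS+1)^S\operatorname{aff}(\bar\mu)^N.$$
For the rounding of $\mu^N$, the left side is at least $S^{-1/2}$ by (7). Using $1-a\le-\log a$, we obtain
$$\int(\sqrt{q_{\bar\mu}}-\sqrt{q^\circ})^2\le2-2\operatorname{aff}(\bar\mu)+\frac1N=O\Big(\frac{S\log(NS)}N\Big).$$
Also $\|q_{\bar\mu}-q_{\mu^N}\|_1\le1/N$. By Cauchy–Schwarz, the fitted and true laws of the trimmed chart are therefore within $N^{-1/2+o(1)}$ in total variation, with probability at least $1-2/N$.

**Step 3: Error in the trajectory law.** Use the inversion of Lemma 3 in Lemma 1. For $j<M_0$, the statistic $U_\Phi$ vanishes unless all the gaps it uses lie in $I$, and in that case the entries it uses survive trimming. It is therefore a function of the trimmed chart. So Lemma 2(a) holds for trimmed charts with $M_0$ in place of $M$. Since $\theta$ is arbitrary,
$$\sup_{p\in\mathfrak P_1}\mathbb E\,d_\tau(\hat p,p)\le N^{-1/2+o(1)}+\frac{\tau^{M_0}}{M_0!}.$$
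The last term is $(M!)^{-1+o(1)}$ if $M_0=M$, and $N^{-1+o(1)}$ otherwise. This proves the upper bound.

**Step 4: Lower bounds.** Constant trajectories with two possible values give $\mathcal R_N(r)\ge cN^{-1/2}$.

For the second term, label two values of each channel by $\pm1$. Under $\mu_\pm$, let the $D(M+1)$ coordinates of $Z_0,\dots,Z_M$ be uniform signs conditioned to have product $\pm1$. Put $Z_j=Z_M$ for $j>M$. Since $D(M+1)>m$, any $m$ coordinates have the same law under $\mu_+$ and $\mu_-$. Conditioning on the clock in (1) shows that the two chart laws coincide.

Fix a sign word of length $M+1$ whose consecutive letters differ. The path on $[0,\tau]$ displays this word exactly when $(Z_0,\dots,Z_M)$ equals it and $\xi(\tau)\ge M$. This event has probability $2^{1-D(M+1)}\Pr(\xi(\tau)\ge M)$ under one law and zero under the other. Hence
$$\mathcal R_N(r)\ge2^{-D(M+1)}e^{-\tau}\frac{\tau^M}{M!}=(M!)^{-1+o(1)}.\qquad∎$$

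## C Proof of Theorem 3

Both bounds use the entire function
$$\mathcal B(u)=\sum_{k\ge0}\frac{u^k}{(k!)^2}.$$
For $u>0$, $\mathcal B(-u)=J_0(2\sqrt u)$ and $\mathcal B(u)=I_0(2\sqrt u)$. The standard Bessel facts $|J_0|\le1$, $0\le I_1\le I_0$ and $I_0(t)\sim e^t/\sqrt{2\pi t}$ become
$$|\mathcal B(-u)|\le1,\qquad0\le\mathcal B'(u)\le\frac{\mathcal B(u)}{\sqrt u},\qquad\mathcal B(u)\sim\frac{e^{2\sqrt u}}{2\sqrt\pi\,u^{1/4}}\quad(u\to\infty).\tag{8}$$
Termwise integration gives, for real $\alpha$ and $\operatorname{Re}z>0$,
$$\int_0^\infty\mathcal B(\alpha u)e^{-zu}\,du=z^{-1}e^{\alpha/z}.\tag{9}$$
Fix $\beta\in(0,1/2)$. Constants may depend on $\beta$ and on the fixed parameters of the theorem. We let $\beta\downarrow0$ after $N\to\infty$.

### C.1 Inversion on a Half-Line

**Lemma 4.** *Let $g_*(s)=\rho s^{-A}\mathbf 1\{s\ge\Delta\}$ and $\lambda_0=1/(2+2\beta)$. For every $\lambda\in(0,\lambda_0)$ there is an inversion with $\theta=\lambda/\lambda_0$ and $G\le C\lambda^{-2}e^{\Delta/\lambda}$.*

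*Proof.* Define
$$h_x(s)=\mathbf 1\{s\ge\Delta\}\,e^{-\beta s}\,\mathcal B(-x(s-\Delta)).$$
By (8), $\|h_x\|_*\le C$ uniformly in $x\ge0$. For $|\omega|<1+\beta$ and $z=1+\beta-\omega$, equation (9) gives
$$\sum_{\ell\ge0}\omega^\ell\,\mathcal Ph_x(\ell)=\int h_x(s)e^{s(\omega-1)}\,ds=z^{-1}e^{-\Delta z-x/z}.\tag{10}$$
On the circle $|\omega|=1+\beta/2$ we have $\operatorname{Re}z\ge\beta/2$. Moreover $z$ lies in the disc with diameter $[0,2+2\beta]$, so $\operatorname{Re}(1/z)\ge\lambda_0$. Cauchy's coefficient bound yields $\|\mathcal Ph_x\|_1\le Ce^{-\lambda_0x}$.

Equation (9) at $1/z$, and its derivative in $\alpha$, give
$$\int_0^\infty\mathcal B(\Delta x)e^{-x/z}dx=ze^{\Delta z},\qquad\int_0^\infty x\mathcal B'(\Delta x)e^{-x/z}dx=z^2e^{\Delta z}.\tag{11}$$
Put
$$k_0(x)=\mathcal B(\Delta x),\qquad k_1(x)=(1+\beta)\mathcal B(\Delta x)-x\mathcal B'(\Delta x).$$
Taking $z=1/\lambda$ in (11) shows that $\int|k_\kappa(x)|e^{-\lambda x}dx\le3\lambda^{-2}e^{\Delta/\lambda}$.

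Let $w_{\kappa,x}=k_\kappa(x)h_x$, let $\nu$ be Lebesgue measure, and let $\lambda'=\lambda_0-\lambda$. Both bounds of Definition 3 follow. By (10) and (11), the generating function of $\int\mathcal Pw_{\kappa,x}\,dx$ is $1$ for $\kappa=0$, and $1+\beta-z=\omega$ for $\kappa=1$. The integral is therefore $\delta_\kappa$. ∎

*Proof of Theorem 3(b).* Take $\lambda=\Delta/((1-\beta)\log\log N)$. Then $G=O((\log\log N)^2(\log N)^{1-\beta})$, so
$$\log\Gamma(|V|G)=o\Big(\frac{\log N}{\log\log N}\Big),\qquad\frac\theta2=\frac{1+\beta}{1-\beta}\cdot\frac\Delta{\log\log N}.$$
Since $m\ge\log N$, eventually $\tau^m/m!\le1/N$. Apply Lemma 2(c) and let $\beta\downarrow0$. ∎

### C.2 A Waiting-Time Perturbation Hidden by the Gap

Put $\gamma=1-2\beta$, and let $b_\ell=\beta(1-\beta)^{\ell-1}$ for $\ell\ge1$.

**Lemma 5.** *There is $c_0>0$ such that, for all large $x$ and $\eta=c_0e^{-x/(2\gamma)}$, some real sequence $(a_\ell)_{\ell\ge1}$ has the following properties.*

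1. *$|a_\ell|\le b_\ell$ for all $\ell$.*
2. *The function $\chi=\sum_\ell a_\ell\pi_\ell$ satisfies $|\chi(s)|\le(\eta/\beta)e^{-\beta s}$ for $s\ge\Delta$.*
3. *The function $\psi=\sum_\ell a_\ell\pi_{\ell-1}$ satisfies $\psi(s)\ge\eta x^{-1}e^{2\sqrt{\Delta x}}$ for $0\le s\le1/x$.*

*Proof.* Let $F(s)=\mathcal B(x(\Delta-s))$ and $\chi(s)=\eta se^{-2\beta s}F(s)$. Define $a_\ell$ by $e^s\chi(s)=\sum_{\ell\ge1}a_\ell s^\ell/\ell!$. Property 2 follows from (8) and $se^{-\beta s}\le1/\beta$.

The Laguerre polynomials satisfy
$$e^t\mathcal B(-ut)=\sum_{j\ge0}\mathrm{La}_j(u)\frac{t^j}{j!},\qquad|\mathrm{La}_j(u)|\le e^{u/2}\quad(u\ge0);$$
see Szegő (1975, (5.1.16) and (7.21.3)). With $t=\gamma(s-\Delta)$ and $u=x/\gamma$, the identity reads
$$e^{\gamma s}F(s)=e^{\gamma\Delta}\sum_{j\ge0}\mathrm{La}_j(x/\gamma)\,\gamma^j\frac{(s-\Delta)^j}{j!}.$$
The $k$-th derivative of this function at $0$ has modulus at most $e^{2\Delta+x/(2\gamma)}\gamma^k$. Since $e^s\chi(s)=\eta se^{\gamma s}F(s)$, we get $|a_\ell|\le c_0e^{2\Delta}\ell\gamma^{\ell-1}$. As $\gamma<1-\beta$, a small $c_0$ gives property 1.

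Finally,
$$\psi=\chi'+\chi=\eta e^{-2\beta s}\big[(1+\gamma s)F+sF'\big].$$
For $0\le s\le1/x$, the argument $u=x(\Delta-s)$ lies in $[\Delta x-1,\Delta x]$. For large $x$, (8) gives $|sF'|\le\mathcal B'(u)\le F/2$ and $F\ge cx^{-1/4}e^{2\sqrt{\Delta x}}$. Property 3 follows. ∎

### C.3 Two Trajectory Laws with Nearly Equal Charts

Label three values of $V$ by $0,+1,-1$, and fix $n\ge1$. Under $\mu_0$, draw $\ell_1,\dots,\ell_n$ independently from $b$, and draw independent uniform signs $\sigma_1,\dots,\sigma_n$. Put $Z_{\ell_1+\dots+\ell_i}=\sigma_i$ and set all other letters to $0$. The trajectory then consists of $n$ signed spikes.

Let $\mu_1$ have density $1+Y$ with respect to $\mu_0$, where
$$Y=\prod_{i=1}^n\sigma_i\frac{a_{\ell_i}}{b_{\ell_i}}.$$
This is a probability law because $|Y|\le1$ and $\mathbb E_0Y=0$. Let $p_0,p_1\in\mathfrak P_1$ be the corresponding trajectory laws.

**Lemma 6.** *There is $C_1=C_1(\beta,\Delta)$ such that, for every chart length and every schedule with minimum gap $\Delta$,*
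$$\Big|\frac{dT_rp_1}{dT_rp_0}-1\Big|\le(C_1\eta)^n.$$

*Proof.* By (1), it suffices to treat deterministic measurement times. Extend them to an infinite set $\mathcal T$ such that distinct points of $\mathcal T\cup\{0\}$ are at least $\Delta$ apart.

Spike $i$ occupies the interval $A_i=\{t:\xi(t)=\ell_1+\dots+\ell_i\}$. Put $H_i=A_i\cap\mathcal T$. The readings are determined by $H=(H_1,\dots,H_n)$ and the signs of the spikes with $H_i\ne\emptyset$. It suffices to bound the conditional expectation of $Y$ given this countably valued information.

If some $H_i$ is empty, its sign is unseen and the conditional expectation is zero. Otherwise, at $H=h$, its modulus is
$$\frac{\big|\sum_\ell\prod_ia_{\ell_i}\Pr(H=h\mid\ell)\big|}{\Pr_0(H=h)}.\tag{12}$$
Let $u_i\le w_i$ be the first and last points of $h_i$, and put
$$Q=\exp\Big(-\beta w_n-(1-\beta)\sum_i(w_i-u_i)\Big).$$

**Step 1: The numerator.** Since $A_i$ is an interval that does not contain $0$, inclusion–exclusion writes $\mathbf 1\{H_i=h_i\}$ as a signed sum of four indicators $\mathbf 1\{[u_i',w_i']\subset A_i\}$. Here $u_i'$ is $u_i$ or its predecessor in $\mathcal T\cup\{0\}$, and $w_i'$ is $w_i$ or its successor. The numerator splits into $4^n$ terms.

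Put $w_0'=0$. A term vanishes unless $u_i'>w_{i-1}'$ for all $i$, in which case each of these differences is at least $\Delta$. The term then requires $\ell_i$ ticks in $(w_{i-1}',u_i']$ and none in $(u_i',w_i']$. Up to sign, it equals
$$\prod_{i=1}^n\chi(u_i'-w_{i-1}')\,e^{-(w_i'-u_i')}.$$
By property 2 of Lemma 5, its modulus is at most
$$(\eta/\beta)^n\exp\Big(-\beta w_n'-(1-\beta)\sum_i(w_i'-u_i')\Big)\le(\eta/\beta)^nQ.$$

**Step 2: The denominator.** Under $p_0$, the spikes can be generated by marking each tick independently with probability $\beta$ and using the first $n$ marked ticks. Marked and unmarked ticks form independent Poisson processes of rates $\beta$ and $1-\beta$. The intervals $(u_i-\Delta/2,w_i+\Delta/2)$ are disjoint. The following two events together imply $H=h$.

- There is exactly one marked tick in each $(u_i-\Delta/2,u_i)$, and no other marked tick in $[0,w_n+\Delta/2]$.
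- For each $i$, there is no unmarked tick in $(u_i-\Delta/2,w_i]$ and exactly one in $(w_i,w_i+\Delta/2)$.

Their joint probability is
$$\Big(\frac{\beta\Delta}2\Big)^ne^{-\beta(w_n+\Delta/2)}\prod_{i=1}^n\frac{(1-\beta)\Delta}2e^{-(1-\beta)(w_i-u_i+\Delta)}\ge C^{-n}Q.$$
The factor $Q$ cancels in (12), and the lemma holds with $C_1=4C/\beta$. ∎

### C.4 Proof of Theorem 3(a)

Let $E$ be the event that $f$ takes the values $(-1)^1,\dots,(-1)^n$ at some $n$ increasing times in $[0,1/x]$. There are only $n$ spikes, so $E$ holds exactly when $\sigma_i=(-1)^i$ for all $i$ and $\xi(1/x)\ge\ell_1+\dots+\ell_n$.

The waiting time for $\ell$ ticks has density $\pi_{\ell-1}$. For large $x$ we have $1/x\le\tau$, and property 3 of Lemma 5 gives
$$d_\tau(p_0,p_1)\ge|\mathbb E_0Y\mathbf 1_E|=2^{-n}\int_{s_i\ge0,\ \sum s_i\le1/x}\prod_i\psi(s_i)\,ds\ge\frac1{n!}\Big(\frac{\eta\,e^{2\sqrt{\Delta x}}}{2x^2}\Big)^n.\tag{13}$$

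Put $L=\log N$ and $n=\lfloor\gamma\Delta L/(\log L)^2\rfloor$. Choose $x$ so that $(C_1\eta)^n=N^{-1/2}$. Then
$$x=\frac{\gamma L}n+O(1)=(1+o(1))\frac{(\log L)^2}\Delta.$$
Thus $2\sqrt{\Delta x}=(2+o(1))\log L$ and $\log x=o(\log L)$. Also $n!\le L^n$ for large $N$. Equation (13) yields
$$\log d_\tau(p_0,p_1)\ge-\frac L2+(1+o(1))\,n\log L=-\frac L2+(\gamma\Delta+o(1))\frac L{\log L}.$$

By Lemma 6, the $\chi^2$ divergence between the chart laws is at most $1/N$, and so is their KL divergence. By Pinsker's inequality, the laws of $N$ charts are within $1/\sqrt2$ in total variation. Le Cam's two-point inequality gives
$$\mathcal R_N(r)\ge\tfrac12\big(1-2^{-1/2}\big)\,d_\tau(p_0,p_1).$$
The pair $p_0,p_1$ depends on neither the schedule nor the chart length, so the bound is uniform over both. Let $\beta\downarrow0$, so that $\gamma\uparrow1$. Restoring the time scale replaces $\Delta$ by $\Lambda\Delta$. ∎
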